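# Escaping Filter Bubbles: The Degree Threshold for Predicting an Election from a Local View

Claude

*Autonomous unpublished manuscript*

**Abstract.** A voter who forecasts an election from the people she follows can be misled by homophily. We determine when she can correct this error without outside information. There are $n$ voters with arbitrary ballots, and links form independently with arbitrary unknown probabilities, all within a constant factor of $d/n$. A voter knows $n$ and this factor. She sees the links and degrees within a fixed distance $r$, but only the ballots of those she follows.

The threshold is $d=n^{1/(2r)}$, and its exponent is sharp. If $d\ge n^{1/(2r)-o(1)}$, almost all voters can estimate the vote shares to any fixed accuracy in polynomial time. They are then unsurprised under every anonymous rule with a fixed set of ballots, provided the margin of victory is a constant fraction of $n$. At any smaller exponent, in worst-case plurality elections with a small constant margin, no method does appreciably better than predicting one's own favourite.

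If the probability matrix is positive semidefinite and $d^2\gg n\log n$, a convex program with $r=1$ gives *all* voters error $O((n\log n/d^2)^{1/6})$ with high probability. In directed networks with $r=1$, knowing how many accounts one's connections follow cannot be replaced by knowing who follows them.

## 1 Introduction

After the Brexit referendum and the 2016 US presidential election, many voters found that their social circles had given them a false picture of the electorate. People tend to follow others like themselves, so the ballots they observe are a biased sample. Following more people does not remove the bias.

Massand and Nath [1] showed, for two candidates and two classes of voters, that an influential and sufficiently accurate media source can override this filter bubble. Dey, Kothari and Nath [2] showed that a voter can undo the bubble if she has good estimates of her connection probabilities. Both remedies rely on knowledge from outside the bubble. A real voter does not know how biased the media are, nor which hidden traits determine whom she follows.

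We ask whether an unknown filter bubble can be corrected from the inside. The answer depends on how many people a voter follows and how far into the network she can look.

The idea is as follows. Suppose Alice follows Bob, whose profile says that he follows 800 accounts. Alice can check which of her own connections are among them. Any reweighting that makes her connections representative of the electorate must reproduce the number 800. Each connection supplies one such equation. The equations may have many solutions, but Alice's connection probabilities typically resemble a combination of those of the people she follows. This singles out the correct weights.

### 1.1 Related work

The closest works are [1] and [2]. In their theoretical models, connection probabilities depend only on ballots. The theory in [2] takes the voters' estimates of these probabilities as given, and [1] leaves open both non-boolean surprise and elections with more than two candidates. Network-induced misperception is also studied by Lerman et al. [3] and Lee et al. [4]. Dippel et al. [5] remove it by centrally editing the network.

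In network sampling, Salganik and Heckathorn [6] and Lu [7] correct for degree bias using referral chains. Tran and Vo [8] estimate dense block models explored by a long random walk. Han, Wang and Tong [9] recover communities from one individual's partial view, in block models of fixed rank with degrees above $\sqrt n$. Here there is a single wave of observed ballots, and no block, rank or smoothness assumption.

Our estimator is a form of inverse probability weighting [10] with calibrated weights [11], and losses like ours appear in covariate balancing [12]. The new observation is that the neighbours' links and degrees are sufficient calibration data for an arbitrary network of the kind above. We also use regularity and counting arguments [13, 14], polynomial concentration [15], and moment matching for lower bounds, as in [16].

### 1.2 Our contribution

Throughout, links are independent and their probabilities differ by at most a fixed factor.

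- Theorem 1 treats assortative networks, which include both connection models of [1]. When $d^2\ge Cn\log n$, every voter recovers the vote shares at an explicit rate, without media.
- Theorem 2, the main result, treats arbitrary probability matrices. For each fixed accuracy, almost all voters succeed at degrees slightly below $n^{1/(2r)}$.
- Theorem 3 shows that no smaller exponent works for all constant margins. For plurality with $m$ candidates and small constant margins, the optimal worst-case fraction of surprised voters jumps from nearly $1-1/m$ to $0$ (Corollary 1).
- Theorem 4 shows that, for $r=1$, even complete follower lists cannot replace following counts, at any density.

The constants in Theorem 2 are enormous, so it establishes what is possible in principle. Theorem 1 gives the usable method.

## 2 Model

### 2.1 Voter model

Each voter in $N=\{1,\dots,n\}$ casts one of $M$ ballots, where $M$ is fixed. With $m$ candidates, $M=m$ for plurality and $M=m!$ for ranked rules. The ballots are arbitrary and are fixed before the network is drawn. An anonymous rule selects the winner. The election has *margin* $\epsilon$ if changing fewer than $\epsilon n$ ballots cannot change the winner.

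Let $v\in\{0,1\}^N$ indicate the voters who cast a given ballot, and let $\theta=\frac1n\sum_i v(i)$ be its share.

### 2.2 Voter connection model

A *$K$-network of degree $d$* is given by any $n\times n$ matrix $P$ with
$$q\le P_{ij}\le Kq\le1,\qquad q=d/n>0.$$
The matrix may depend on the ballots in any way. For $i\ne j$, voter $i$ follows $j$, written $A_{ij}=1$, independently with probability $P_{ij}$. We set $A_{ii}=0$. The out-degree $\deg^+(i)$ is the *following count* of $i$, and the in-degree $\deg^-(i)$ is her *follower count*. In the undirected version, $P$ is symmetric and $A_{ij}=A_{ji}$. Theorems 1–3 hold for both versions.

The network is *assortative* if $P$ is symmetric and positive semidefinite. The two-class model of [1] is assortative. By the Schur product theorem, so is its geographic variant, which multiplies the probabilities by a factor decaying exponentially with Euclidean distance in a bounded region.

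### 2.3 Voters' winner perception model

The *$r$-view* of voter $x$ consists of the following, with the other voters unnamed:

- the subgraph induced on the voters within distance $r$ of $x$, where distance ignores directions;
- the two degrees of each of these voters;
- the ballots of $x$ and of those she follows.

A *prediction rule* maps this view, together with $n$ and $K$, to a candidate, possibly at random. A voter is *surprised* if her prediction is not the winner.

It suffices to estimate shares. Suppose a voter estimates each of the $M$ shares within $\delta<\epsilon/M$. The $n$-voter tally nearest to her estimate in $\ell_1$ is within $2M\delta n$ of the true tally, so they differ in fewer than $\epsilon n$ ballots. If the margin is $\epsilon$, applying the voting rule to that tally gives the true winner.

### 2.4 Traditional media model

Voters give the media weight zero. Our positive results therefore hold however biased the media are, and our negative results identify when outside information is needed.

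## 3 Theoretical analysis

We begin with a deterministic lemma, and then treat well-connected and sparsely connected voters in turn. Unless stated otherwise, $C$ denotes a constant depending only on $K$, which may change between occurrences.

### 3.1 Reweighting a neighbourhood

Let $\nu$ be a probability measure of full support on a finite set. Let $B$ be a linear operator on $L^2(\nu)$, and let $b\in L^2(\nu)$, $L\ge1$ and $\beta>0$. Define $\phi(z)=1/z$ on $[1/L,L]$, extended continuously by constants on both sides. Let $\Phi$ be an antiderivative of $\phi$. The function
$$\Psi(y)=\langle b,y\rangle-\langle 1,\Phi(B^*y)\rangle+\tfrac\beta2\|y\|^2$$
is $\beta$-strongly convex. If $\hat y$ is its minimiser, we call $w=\phi(B^*\hat y)$ the *calibrated weights*.

In the applications, $h$ below is the voter's unknown sampling bias, and $1/h$ is the weighting she needs.

**Lemma 1.** *For every $h$ with values in $[1/L,L]$ and every $y$,*
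$$\|w-1/h\|^2\le L^4\|B^*y-h\|^2+L^2\beta\|y\|^2+\frac{L^2}{\beta}\|b-B(1/h)\|^2 .$$

*Proof.* Put $e=w-1/h=\phi(B^*\hat y)-\phi(h)$ and $\xi=b-B(1/h)$. Optimality gives $Bw=b+\beta\hat y$, so $Be=\beta\hat y+\xi$. Since $\phi$ is nonincreasing and $L^2$-Lipschitz,
$$L^{-2}\|e\|^2\le\langle e,h-B^*\hat y\rangle=\langle e,h-B^*y\rangle+\langle\beta\hat y+\xi,\,y-\hat y\rangle .$$
The first term on the right is at most $\|e\|^2/(2L^2)+L^2\|B^*y-h\|^2/2$. The second equals
$$\langle\beta y+\xi,y-\hat y\rangle-\beta\|y-\hat y\|^2\le\frac{\|\beta y+\xi\|^2}{4\beta}\le\frac{\beta\|y\|^2}2+\frac{\|\xi\|^2}{2\beta}.$$
Rearranging proves the lemma. ∎

### 3.2 Well-connected voters - Results

Let $S$ be the set of voters followed by $x$, let $s=|S|$, and let $\nu$ be uniform on $S$. Voter $x$ computes the calibrated weights for
$$(Bf)(i)=\frac n{s^2}\sum_{j\in S}A_{ij}f(j),\qquad b(i)=\frac{\deg^+(i)}s,\qquad L=2K,\qquad\beta=\zeta^{4/3},$$
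where $\zeta=\sqrt{n\log n}/s$. Her estimate is $\hat\theta_x=\langle v,w\rangle_\nu$.

**Theorem 1.** *There is $C=C(K)$ such that, in every assortative $K$-network with $d^2\ge Cn\log n$ and for every $v$, with probability at least $1-1/n$,*
$$|\hat\theta_x-\theta|\le C\Big(\frac{n\log n}{d^2}\Big)^{1/6}\quad\text{for all }x\in N .$$

*Proof.* Fix $x$, and let $A_S,P_S$ be the submatrices indexed by $S$. With probability at least $1-n^{-2}$, all of the following hold.

1. We have $d/2\le s\le2Kd$, and $|\deg^+(i)-\sum_jP_{ij}|\le C\sqrt{d\log n}$ for all $i$.
2. For $f=v$ and for each row $f$ of $P/(Kq)$,
$$\Big|\frac1n\sum_{j\in S}\frac{f(j)}{P_{xj}}-\frac1n\sum_{j\in N}f(j)\Big|\le C\sqrt{\log n/d}.$$
3. We have $\|A_S-P_S\|_{\rm op}\le C\sqrt{sq\log n}$.

The first two follow from Bernstein's inequality. The third is the matrix Bernstein inequality [17], applied conditionally on $S$. The links inside $S$ are independent of $S$, and $sq\ge\log n$ whenever $s\ge d/2$.

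Let $h(j)=nP_{xj}/s\in[1/L,L]$, and define $\bar B$ like $B$ with $P$ in place of $A$. By (3), $\|B-\bar B\|\le C\zeta$. Also
$$\bar B(1/h)(i)=\frac1s\sum_{j\in S}\frac{P_{ij}}{P_{xj}}.$$
Since $\sqrt{\log n/d}\le C\zeta$, statements (1)–(3) give
$$\|b-B(1/h)\|\le C\zeta,\qquad|\langle v,1/h\rangle-\theta|\le C\zeta .$$

The Cauchy–Schwarz inequality for the positive semidefinite matrix $P$ gives, for every $f$,
$$\langle h,f\rangle^2\le\frac{nP_{xx}}s\langle f,\bar Bf\rangle\le2K\langle f,\bar Bf\rangle .$$
Take $\tau=\zeta^{2/3}$ and $y=(\bar B+\tau I)^{-1}h$. Then
$$\langle y,\bar By\rangle+\tau\|y\|^2=\langle h,y\rangle\le\langle y,\bar By\rangle+K/2,$$
so $\|y\|^2\le K/(2\tau)$. As $\bar By-h=-\tau y$ and $\zeta\le\tau\le1$, we get $\|B^*y-h\|^2\le C\tau$. Lemma 1 now yields
$$\|w-1/h\|^2\le C(\tau+\beta/\tau+\zeta^2/\beta)\le C\zeta^{2/3}.$$
Hence $|\hat\theta_x-\theta|\le C\zeta^{1/3}$. A union bound over $x$ finishes the proof. ∎

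Two obstacles arise in general. At lower degrees, most of a voter's connections have no link to any other connection, so she cannot estimate the operator $\bar B$. Moreover, an arbitrary matrix has no useful approximation at any rank fixed in advance. We meet the first obstacle by counting small subgraphs, and the second by averaging over many ranks.

**Theorem 2.** *Fix $r\ge1$, $K\ge1$ and $\delta>0$. There are $\gamma>0$, $n_0$ and a polynomial-time estimator $\hat\theta_x$, depending only on $n$ and the $r$-view of $x$, with the following property. Let $n\ge n_0$ and $d\ge n^{1/(2r)-\gamma}$. For every $K$-network of degree $d$ and every $v$, with probability at least $1-1/n$,*
$$|\hat\theta_x-\theta|\le\delta\quad\text{for all but at most }\delta n\text{ voters }x.$$
*If the network is assortative, there are no exceptional voters.*

We first set up notation. Let $\mu$ be uniform on $N$, and let $W=P/q\in[1,K]^{N\times N}$. Matrices now act as integral kernels with respect to $\mu$, and $\|W\|_2$ is the $L^2(\mu\times\mu)$ norm. Let $D_+(i)$ and $D_-(i)$ be the averages of row $i$ and column $i$ of $W$. Put
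$$Q_+(i,j)=\frac{W(i,j)}{D_+(i)},\qquad Q_-(i,j)=\frac{W(j,i)}{D_-(i)},\qquad R=(Q_+Q_-)^{r-1}Q_+ .$$
These kernels have entries in $[1/K,K]$, and their rows have average $1$. For a voter $x$, let $h_x=Q_+(x,\cdot)$ and $\nu_x=h_x\mu$.

A *marked tree* $T$ is a finite tree with oriented edges and one marked vertex $a_0$. Define
$$Z_x(T)=\int v(u_{a_0})\prod_{(a,a')\in E(T)}R(u_a,u_{a'})\prod_{a\in V(T)}d\nu_x(u_a).$$
A *tree statistic* $F$ is a finite linear combination $F_x=\sum_Tc_TZ_x(T)$ whose coefficients do not depend on $n,W,v$ or $x$. Suppressing $v$, its risk is
$$\mathcal R(F,W)=\int(F_x-\theta)^2\,d\mu(x).$$

The *pattern* of $T$ is the following oriented simple graph. Add a root with an arc to every vertex of $T$. Then replace each edge of $T$ by a path of $2r-1$ arcs, pointing alternately forwards and backwards. Thus $Z_x(T)$ is an average over all maps from the pattern to $N$ that send the root to $x$. An arc mapped to $(i,j)$ contributes $W(i,j)/D_+(i)$ if it is a root arc or a forward arc, and $W(i,j)/D_-(j)$ if it is a backward arc.

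**Lemma 2.** *For every integer $k\ge1$ and every $\eta>0$, there is a tree statistic $F$ such that, for all $n$, $v$ and $W\in[1,K]^{N\times N}$:*

*(a) $\mathcal R(F,W)\le\eta+C\|W-W_0\|_2^2$ for every matrix $W_0$ of rank at most $k$;*

*(b) if $W$ is symmetric and positive semidefinite, then $(F_x-\theta)^2\le\eta$ for every $x$.*

*Proof.* Fix $x$ and write $h=h_x$, $\nu=\nu_x$. Apply Section 3.1 with $Bf=R(hf)$, $b=1$ and $L=K$. Then
$$B^*y=R^{\mathsf T}(hy),\qquad B(1/h)=1,\qquad\langle v,1/h\rangle_\nu=\theta.$$

Let $G=D_+^{-1/2}WD_-^{-1/2}$, where $D_\pm$ act by multiplication, and let $g_x=G(x,\cdot)$. We have
$$R^{\mathsf T}=D_-^{1/2}G^{\mathsf T}(GG^{\mathsf T})^{r-1}D_+^{-1/2},\qquad h=D_+(x)^{-1/2}D_-^{1/2}g_x .$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $G$ on $L^2(\mu)$. For $\tau>0$, let $\Pi$ project onto the right singular vectors with $\sigma_i>\tau$, and put $E_x=\|g_x-\Pi g_x\|_\mu^2$. Then
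$$\Pi g_x=G^{\mathsf T}(GG^{\mathsf T})^{r-1}u\quad\text{for some }u\text{ with }\|u\|_\mu\le K\tau^{1-2r}.$$
The choice $y=D_+(x)^{-1/2}(D_+^{1/2}u)/h$ gives $\|B^*y-h\|_\nu^2\le CE_x$. By Lemma 1,
$$(\langle v,w\rangle_\nu-\theta)^2\le CE_x+C\beta\tau^{2-4r}.\tag{1}$$

Since $D_\pm\ge1$, the matrix $G$ is within $\|W-W_0\|_2$ of a matrix of rank at most $k$. The Eckart–Young theorem gives
$$\int E_x\,d\mu(x)=\sum_{\sigma_i\le\tau}\sigma_i^2\le k\tau^2+\|W-W_0\|_2^2.\tag{2}$$
If $W$ is positive semidefinite, so is $G$. With its orthonormal eigenfunctions $\psi_i$,
$$E_x=\sum_{\sigma_i\le\tau}\sigma_i^2\psi_i(x)^2\le\tau G(x,x)\le\tau K.\tag{3}$$
Choose $\tau$ small in terms of $k,\eta,K$, and then choose $\beta$ small. By (1)–(3), it remains to approximate $\langle v,w\rangle_\nu$ uniformly, to any prescribed accuracy, by a tree statistic.

The gradient $\nabla\Psi(y)=1-B\phi(B^*y)+\beta y$ is $(\beta+K^4)$-Lipschitz, and $\|\hat y\|\le(K^2+1)/\beta$. Gradient descent from $0$ with step $(\beta+K^4)^{-1}$ therefore approximates $\hat y$, and hence $w$, in a number of steps independent of $n,W,v,x$. Both $B$ and $B^*$ have norm at most $K$ on $L^\infty$, so these iterates are uniformly bounded. Replace $\phi$ by a polynomial sufficiently close to it on a sufficiently large interval. By induction over the steps, this changes the output arbitrarily little.

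The resulting weight function is built from the constant $1$ by fixed linear combinations, pointwise products, $B$ and $B^*$. Let $f_T(u)$ be the integral defining $Z_x(T)$, with $v$ omitted and $u_{a_0}=u$ held fixed. The one-vertex tree gives $f_T=1$. A product glues two trees at their marked vertices, and $B$ or $B^*$ attaches a new marked vertex. So the weight function is a fixed linear combination of the $f_T$. Finally, $\langle v,f_T\rangle_\nu=Z_x(T)$. ∎

**Lemma 3.** *For every $\eta>0$, there is a tree statistic $F$ with $\mathcal R(F,W)\le3\eta$ for all $n$, $v$ and $W\in[1,K]^{N\times N}$. It also satisfies Lemma 2(b).*

*Proof.* Write $\|U\|_\square=\max_{f,g:N\to\{\pm1\}}\langle f,Ug\rangle_\mu$. Every tree statistic $F$ has a constant $\Lambda(F)\ge1$ such that, for $W,W'$ with entries in $[1,K]$,
$$|\mathcal R(F,W)-\mathcal R(F,W')|\le\Lambda(F)\|W-W'\|_\square.\tag{4}$$
To see this, expand the square in the risk. Each term that depends on $W$ is an integral over one pattern, or over two patterns glued at their roots. It has a factor $W$ for each arc, and bounded vertex factors $v$ and $1/D_\pm$. Replace these factors one at a time. Each $1/D_\pm$ changes by at most $\|W-W'\|_\square$ in $L^1(\mu)$. For an arc, fix all variables except its two ends. No other arc joins these ends, so the other factors form a product of two bounded one-variable functions. The change is thus $O(\|W-W'\|_\square)$, proving (4).

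For a partition $\mathcal P$ of $N$, let $W_{\mathcal P}$ be the block average of $W$. We use the Frieze–Kannan argument [13]. If $\|W-W_{\mathcal P}\|_\square>\rho$, refining $\mathcal P$ by the signs of the witnesses $f,g$ raises $\|W_{\mathcal P}\|_2^2$ by at least $\rho^2$. Hence a partition with at most $k$ parts has a refinement with at most $k4^{\lceil K^2/\rho^2\rceil}$ parts and cut error at most $\rho$.

Define, independently of $W$, a sequence starting from $k_1=1$. Let $F^i$ be given by Lemma 2 for $(k_i,\eta)$, and set
$$\rho_i=\eta/\Lambda(F^i),\qquad k_{i+1}=k_i4^{\lceil K^2/\rho_i^2\rceil}.$$
For any $W$, there are nested partitions whose block averages $W_i$ satisfy $\operatorname{rank}W_i\le k_i$ and $\|W-W_{i+1}\|_\square\le\rho_i$. Their entries lie in $[1,K]$. By (4) and Lemma 2(a),
$$\mathcal R(F^i,W)\le\eta+\mathcal R(F^i,W_{i+1})\le2\eta+C\|W_{i+1}-W_i\|_2^2 .$$
The increments $W_{i+1}-W_i$ are orthogonal, so their squared norms sum to at most $K^2$. Let $F$ be the average of $F^1,\dots,F^I$ with $I\ge CK^2/\eta$. Both claims follow by convexity. ∎

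The next lemma is where the exponent $1/(2r)$ appears.

**Lemma 4.** *For every marked tree $T$, there are $\gamma>0$ and a polynomial-time function $\hat Z_x(T)$ of $n$ and the $r$-view with the following property. Uniformly over $v$ and over $K$-networks with $d\ge n^{1/(2r)-\gamma}$, with probability $1-o(1/n)$,*
$$\max_x|\hat Z_x(T)-Z_x(T)|=o(1).$$

*Proof.* Here constants may also depend on $T$ and $r$. Suppose the pattern has $s$ non-root vertices and $\ell$ arcs. Let $\hat Z_x(T)$ be $n^{-s}$ times a sum over injective maps from the pattern into the network that preserve arcs and send the root to $x$. The summand is $v(u_{a_0})$ times, for each arc mapped to $(i,j)$, the factor $n/\deg^+(i)$ for a root or forward arc and $n/\deg^-(j)$ for a backward arc. Every pattern vertex is within distance $r$ of the root, and $x$ follows $u_{a_0}$. So $\hat Z_x(T)$ is computable from the view.

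By Chernoff's bound, $\deg^\pm(i)=(1+o(1))\,dD_\pm(i)$ for all $i$, with probability $1-o(1/n)$. Let $Y$ be the same sum with the degrees replaced by $dD_\pm(i)$. Then $\hat Z_x(T)=(1+o(1))Y$ on this event. Moreover, $Y$ is a multilinear polynomial of degree at most $\ell$ in the link variables, with nonnegative coefficients, and $\mathbb EY=Z_x(T)+O(1/n)$.

Let $E'$ be the maximum of $\mathbb E[\partial_JY]$ over nonempty sets $J$ of link variables, and let $E=\max(\mathbb EY,E')$. The Kim–Vu inequality [15] states that, for $\lambda>1$,
$$\Pr\big(|Y-\mathbb EY|>C_\ell\sqrt{EE'}\,\lambda^\ell\big)\le C_\ell\, n^{2\ell}\exp(-\lambda).$$
We show that $E'=O(n^{-1/(4r)})$. Taking $\lambda=\log^2n$ and a union bound over $x$ then proves the lemma.

The derivative $\partial_JY$ vanishes unless $J$ is the image of a subgraph of the pattern. If $J$ touches $s_J$ vertices other than $x$, only $O(n^{s-s_J})$ maps use all of $J$. Hence
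$$\mathbb E[\partial_JY]=O(n^{-s_J}q^{-|J|}).$$
Deleting the root from this subgraph leaves a forest. Let $a_i$ be the number of root arcs entering its $i$-th component, and put $c=\sum_i\max(a_i-1,0)<|V(T)|$. Then $|J|-s_J\le c$. A component containing $a_i\ge1$ vertices of $T$ contains at least $a_i-1$ complete paths of length $2r-1$. Thus $s_J\ge(2r-1)c+1$, and
$$n^{s_J}q^{|J|}=d^{s_J}q^{|J|-s_J}\ge d\Big(\frac{d^{2r}}n\Big)^c\ge n^{1/(2r)-\gamma(1+2r|V(T)|)}.$$
This is at least $n^{1/(4r)}$ for small $\gamma$. ∎

*Proof of Theorem 2.* Assume $\delta\le1$, and take $F$ from Lemma 3 with $\eta=\delta^3/12$. By Markov's inequality, at most $\delta n$ voters have $|F_x-\theta|>\delta/2$. In an assortative network none do. Put $\hat\theta_x=\sum_Tc_T\hat Z_x(T)$, and apply Lemma 4 to the finitely many trees in $F$. ∎

### 3.3 Sparsely connected voters - Results

Under plurality, if everyone predicts her own favourite, at most a $1-1/m$ fraction is surprised. Below the threshold, this is essentially the best possible guarantee.

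**Theorem 3.** *Fix $r\ge1$, $K>1$, $m\ge2$, $0<\alpha<1/(2r)$ and $0<\delta<1$. There is $\epsilon>0$ such that the following holds for all large $n$ and all $d\le n^\alpha$. For every prediction rule using $r$-views, there are an assortative $K$-network of degree $d$ and an $m$-candidate plurality election with margin $\epsilon$ in which the expected fraction of surprised voters is at least $1-1/m-\delta$.*

*Proof.* We construct $m$ random worlds with different winners that look alike to almost every voter.

**The worlds.** Choose $\alpha<\alpha'<1/(2r)$ and an integer $\ell\ge1/(1-2r\alpha')$, and put $\Delta=n^{\alpha'}$. Let $\pi$ be a distribution that spreads mass $\delta/2$ equally over distinct points $t_1,\dots,t_{2\ell+2}\in(0,1]$. It puts the remaining mass on the point $t_0\in[-1,0)$ that makes its mean zero. Give the voters independent hidden types $t(i)\sim\pi$, and set
$$P_{ij}=\rho\,(1+\kappa\, t(i)t(j)),\qquad\kappa=\frac{K-1}{K+1},\qquad\rho=\frac q{1-\kappa}.$$
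This is always an assortative $K$-network of degree $d$.

Let $t^*=-1/(\kappa t_0)$. By Lagrange interpolation at $t_1,\dots,t_{2\ell+2}$, for small $\epsilon>0$ there is a function $g$ with $g(t_0)=0$ and $|g|\le1/m$ such that
$$\int gf\,d\pi=3\epsilon f(t^*)\quad\text{for all polynomials }f\text{ of degree at most }2\ell+1.$$
In particular, $\int g\,d\pi=3\epsilon$, and
$$\int g(t)f(t)(1+\kappa t_0t)\,d\pi(t)=0\quad\text{whenever }\deg f\le2\ell.\tag{5}$$
In world $a$, a voter of type $t$ independently votes for $a'$ with probability
$$\tfrac1m+g(t)\big(\mathbf 1[a'=a]-\tfrac1m\big).$$
With probability $1-o(1)$, candidate $a$ leads every rival by at least $2\epsilon n$ votes, and so wins with margin $\epsilon$.

Fix a voter $x$ and condition on $t(x)=t_0$. We claim that the laws of her view in the $m$ worlds are within $o(1)$ of each other in total variation.

**Exploring the view.** Run breadth-first search from $x$. At a vertex $u$ of depth less than $r$, reveal the arcs from $u$ to undiscovered voters, and then the arcs into $u$ from voters who are still undiscovered. The voters found become children of $u$, with each of the two groups ordered at random. Afterwards, for each vertex of depth $r$, reveal its numbers of arcs to and from undiscovered voters. Finally, reveal the ordered pairs inside the tree that have not been examined. Which pairs these are is determined by the ordered tree and its arc directions. In the undirected case, omit the directions.

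Before the final stage, the search consists of draws from $\mathrm{Bin}(n_t,p)$. Here $n_t$ counts the undiscovered voters of type $t$, and $p=\rho(1+\kappa t(u)t)$. Halt if some vertex gets more than $\Delta$ children. Until then there are $O(\Delta^r)=o(\sqrt n)$ draws and discovered vertices. Outside an event of probability $o(1)$ concerning the initial type counts, we therefore have $|n_t-n\pi(t)|\le2\sqrt n\log n$ throughout.

Replace each draw by a draw from $\mathrm{Poi}(n\pi(t)p)$. We use $d_{\rm TV}(\mathrm{Bin}(k,p),\mathrm{Poi}(kp))\le p$ from [18]. Also, the squared Hellinger distance between $\mathrm{Poi}(\lambda)$ and $\mathrm{Poi}(\lambda')$ is at most $(\lambda-\lambda')^2/\lambda'$. Each replacement thus costs $O(\rho\log^2n)$ in squared Hellinger distance, uniformly over the past. Such uniform bounds add over adaptive draws. The total is $O(\Delta^{r+1}\log^2n/n)=o(1)$, because $r+1\le2r$.

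We may therefore work with the Poisson version, which halts with probability $o(1)$. Since $\pi$ has mean zero, the total of each group of draws is $\mathrm{Poi}(n\rho)$, whatever the type of $u$. So the tree and the numbers of arcs between it and the outside are generated independently of the types. Given them, the types form a Markov chain down the tree, with transition probabilities
$$t\ \to\ t':\qquad(1+\kappa tt')\,\pi(t').\tag{6}$$

Generate the final stage in two steps. First *flag* each unexamined pair independently with probability $Kq$. Then make a flagged pair $(u,u')$ an arc with probability $(1+\kappa t(u)t(u'))/(1+\kappa)$.

Call the subtree of a child of $x$ a *branch*. Each branch meets $O(\Delta^{2r-1})$ pairs. It therefore meets at least $\ell$ flagged pairs with probability $O((\Delta^{2r}/n)^\ell)=O(1/n)$. With probability $1-o(1)$, every branch contains at most $2\ell$ ends of flagged pairs, counted with multiplicity.

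**The views agree.** Condition on such a tree, its outside arc counts and its flags. Their law does not depend on the world. Consider the probability of any specified outcome for the flagged pairs and for the ballots $a_j$ of the children $j$ of $x$. Expanding the factors of the flagged pairs, and using independence of the branches, expresses it as a linear combination of products
$$\prod_j\mathbb E\Big[\Big(\tfrac1m+g(t(j))\big(\mathbf 1[a_j=a]-\tfrac1m\big)\Big)X_j\Big].$$
The coefficients do not depend on $a$, and $X_j$ is a monomial of degree at most $2\ell$ in the types of branch $j$.

The conditional expectation $\mathbb E[X_j\mid t(j)]$ is a polynomial in $t(j)$ of degree at most $2\ell$. Indeed, by (6), each child of $j$ whose subtree contains a variable of $X_j$ contributes an affine factor. Every other child contributes $1$, and each occurrence of $t(j)$ itself contributes one degree. Since $t(j)$ has law $(1+\kappa t_0t)\pi(t)$, equation (5) removes every term containing $g$. The probability therefore does not depend on $a$. The ballot of $x$ is independent and uniform, because $g(t_0)=0$. This proves the claim.

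Now choose the world uniformly at random. A voter of type $t_0$ names its winner with probability at most $1/m+o(1)$. The expected surprised fraction is therefore at least $(1-\delta/2)(1-1/m)-o(1)$. This remains true after conditioning on margin $\epsilon$. Some realisation of the types and ballots then has the required property. ∎

Fix $r\ge1$, $K>1$, $m\ge2$ and degrees $d_n\le n/K$. Consider the expected fraction of surprised voters, maximised over $K$-networks of degree $d_n$ and plurality elections with margin $\epsilon$. Let $S_n(\epsilon)$ be its infimum over prediction rules using $r$-views.

**Corollary 1.**
$$\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}S_n(\epsilon)=\begin{cases}0&\text{if }\ \displaystyle\liminf_{n\to\infty}\frac{\log d_n}{\log n}\ge\frac1{2r},\\[2mm] 1-\dfrac1m&\text{otherwise.}\end{cases}$$

*Proof.* In the first case, apply Theorem 2 to each ballot with arbitrarily small $\delta<\epsilon/m$, and predict as in Section 2.3. In the second case, Theorem 3 applies along a subsequence, and predicting one's own favourite gives the matching upper bound. ∎

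### 3.4 Follower counts - Results

For $r=1$, our estimators use following counts. Follower counts might seem more natural, since popular accounts are the ones overrepresented in a voter's feed. They do not suffice.

**Theorem 4.** *Suppose voter $x$ sees only her own ballot, the set $S$ she follows, the ballots in $S$, and all arcs into $S\cup\{x\}$. For $K>1$ and $\delta>0$, there is $\epsilon>0$ such that the following holds for all large $n$ and all $d\le n/K$. For every prediction rule, there are a directed $K$-network of degree $d$ and a two-candidate plurality election with margin $\epsilon$ in which the expected surprised fraction is at least $1/2-\delta$.*

*Proof.* Take an integer $L\ge1/\delta$. Choose $0<\epsilon\le\min(\delta,1)/8$ so small that $\lambda=(1+4\epsilon)/(1-4\epsilon)$ satisfies $\lambda^{2L}\le K$. In world $\pm$, the ballots $b_i\in\{\pm1\}$ are independent with $\Pr(b_i=1)=\frac12\pm2\epsilon$. Independently, give each voter a uniform level $k_i\in\{1,\dots,L\}$, and set $P_{ij}=q\lambda^{L+k_ib_j}$.

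Let $c=\frac12-2\epsilon$, so that $c\lambda=\frac12+2\epsilon$. Suppose $x$ has level $k<L$ in world $+$. Another voter is followed by $x$ and votes $+1$ with probability $cq\lambda^{L+k+1}$. That voter is followed by $x$ and votes $-1$ with probability $cq\lambda^{L-k}$. The same two probabilities arise when $x$ has level $k+1$ in world $-$.

Given $S$ and the ballots in $S\cup\{x\}$, the other visible arcs depend only on the other voters' levels. These have the same law in both worlds. Allowing for the unmatched level and for $x$'s own ballot, the two views are within $1/L+4\epsilon\le3\delta/2$ in total variation.

So $x$ misidentifies a uniformly chosen world with probability at least $1/2-3\delta/4$. In world $\pm$, candidate $\pm1$ wins with margin $\epsilon$ with probability $1-o(1)$. Averaging as in Theorem 3 completes the proof. ∎

The theorems have the following consequences within the model.

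1. In the dense networks of [1], no media source is needed. With high probability all voters are unsurprised, under any anonymous rule with a fixed set of ballots, even with margins of order $(\log n/n)^{1/6}$ (with a large enough constant).
2. Above the threshold, voters learn the shares as well as the winner. They can therefore measure the bias of a media forecast themselves.
3. Looking further at links substitutes for having more connections, although it reveals no further ballots. Going from $r=1$ to $r=2$ lowers the threshold from $n^{1/2}$ to $n^{1/4}$.

## 4 Conclusion

When links are independent and their probabilities differ by a bounded factor, almost every voter can correct an unknown filter bubble to any fixed accuracy from her $r$-view exactly when $d\ge n^{1/(2r)-o(1)}$. In that range, surprise in elections with a constant margin can be avoided by better inference. Below it, there are elections in which the necessary information is absent from almost every voter's view.

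Several questions remain. We do not know the optimal accuracy as a function of $n$ and $d$, and we do not claim that the exponent $1/6$ in Theorem 1 is best possible. Theorem 3 does not cover voters who see ballots beyond their direct connections. Finally, real networks have dependent links and highly unequal degrees, and the estimator of Theorem 1 has yet to be tested on them.

## References

1. Massand Sagar Sunil and S. Nath. Quantifying filter bubbles: Analyzing surprise in elections. arXiv:1811.09458, 2018.
2. P. Dey, P. K. Kothari and S. Nath. Surprise in elections. arXiv:1801.10110, 2018.
3. K. Lerman, X. Yan and X.-Z. Wu. The "majority illusion" in social networks. *PLoS ONE*, 2016.
4. E. Lee, F. Karimi, C. Wagner, H.-H. Jo, M. Strohmaier and M. Galesic. Homophily and minority-group size explain perception biases in social networks. *Nature Human Behaviour*, 2019.
5. J. Dippel, M. Dupré la Tour, A. Niu, S. Roy and A. Vetta. Eliminating majority illusion is easy. *AAAI*, 2025.
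6. M. J. Salganik and D. D. Heckathorn. Sampling and estimation in hidden populations using respondent-driven sampling. *Sociological Methodology*, 2004.
7. X. Lu. Linked ego networks: Improving estimate reliability and validity with respondent-driven sampling. arXiv:1205.1971, 2012.
8. V. C. Tran and T. P. T. Vo. Estimation of dense stochastic block models visited by random walks. arXiv:2006.08010, 2020.
9. X. Han, Y. X. R. Wang and X. Tong. Individual-centered partial information in social networks. arXiv:2010.00729, version of April 2022.
10. D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.
11. J.-C. Deville and C.-E. Särndal. Calibration estimators in survey sampling. *JASA*, 1992.
12. Q. Zhao. Covariate balancing propensity score by tailored loss functions. *Annals of Statistics*, 2019.
13. A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
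14. L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.
15. J. H. Kim and V. H. Vu. Concentration of multivariate polynomials and its applications. *Combinatorica*, 2000.
16. Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.
17. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
18. A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 1984.
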